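# Three Bidders Are Too Many: The High-Probability Regret of Truthful Bandit Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

A pay-per-click auction with unknown click rates is a bandit problem whose arms submit bids. Mechanisms that are truthful in expectation can match the $\sqrt{kT}$ expected regret of ordinary algorithms, with $k$ agents and $T$ rounds. Babaioff, Sharma and Slivkins asked whether this form of truthfulness restricts regret at all, and left open what happens when payments are bounded. We show that it then does. If agents pay between zero and their bid per click, then for $k\ge3$ the least regret that can be guaranteed with probability $1-\delta$ is
$$\sqrt{kT}+\min\{k/\delta^2,\ k^{1/3}T^{2/3}\}$$
up to logarithmic factors. At confidence $1-1/T$, explore-then-commit is therefore essentially optimal. With two agents, in contrast, regret $O(\sqrt{T\log(T/\delta)})$ is attainable. The lower bound embeds the losers' sub-instance in the winner's payment. The upper bounds use frozen local indices, which also answer a second question of the same authors: a pointwise monotone allocation rule can have near-optimal regret and be independent of irrelevant alternatives.

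## 1 Introduction

In a pay-per-click auction, a platform shows one advertisement per round and learns click rates as it goes. Only the advertiser knows what a click is worth, so the platform must also charge payments that make honest bidding optimal. We ask how much welfare this second task costs.

**The Auction Instance.** There are $k$ agents and $T$ rounds, with $2\le k\le T$. An instance consists of bids $b_i\in(0,1]$ and click rates $\mu_i\in[0,1]$. A *click table* has independent entries $\rho(i,t)\sim\mathrm{Bernoulli}(\mu_i)$.

**The Mechanism.** A mechanism knows $T$ and the bids, and may use a random seed. In round $t$ it selects an agent $A_t$ and observes $\rho(A_t,t)$. In total, agent $i$ receives $N_i$ rounds and $C_i$ clicks. She pays $P_i$, a function of the bids, the seed and the observations. If her value per click is $v_i\in(0,1]$, her utility is $v_iC_i-P_i$. With $w^*=\max_i b_i\mu_i$, the regret is the random variable
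$$\mathrm{Reg}=\sum_{t=1}^T\big(w^*-b_{A_t}\mu_{A_t}\big)\in[0,T].$$

Without incentives, successive elimination guarantees $\mathrm{Reg}=O(\sqrt{kT\log(T/\delta)})$ with probability $1-\delta$. Babaioff, Sharma and Slivkins (2014), henceforth BSS, proved $\Omega(T^{2/3})$ lower bounds for deterministic mechanisms that are truthful on every click table. They then asked whether truthfulness in expectation has any consequence for regret. They showed that an impossibility result would have to come either from monotonicity alone or from a bound on the variability of payments. Babaioff, Kleinberg and Slivkins (2015), henceforth BKS, showed that monotonicity is no obstacle. We take the remaining route.

### 1.1 Mechanism Classes

**Definition 1 (Truthfulness).** A mechanism is *truthful in expectation* if bidding $b_i=v_i$ maximizes agent $i$'s expected utility, for all click rates and all other bids. It is *ex-post truthful* if this holds on every fixed click table, with the expectation taken over the seed only.

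**Definition 2 (Payment Bounds).** A mechanism is *normalized* if $0\le P_i\le b_iC_i$ on every run. For $B\ge1$, it is *$B$-bounded* if these inequalities hold in expectation on every instance and $|P_i|\le BT$ on every run.

Normalized mechanisms are $1$-bounded. Let $r^*(k,T,\delta)$ be the infimum of those $r$ for which some normalized mechanism, truthful in expectation, has $\mathbb P(\mathrm{Reg}>r)\le\delta$ on every instance.

We use the characterization of Myerson (1981) and Archer and Tardos (2001). Let $x(u)$ and $p(u)$ be an agent's expected clicks and payment at bid $u$, with everything else fixed. Truthfulness and $0\le p(u)\le ux(u)$ hold together exactly when $x$ is non-decreasing and
$$p(b)=b\,x(b)-\int_0^b x(u)\,du. \tag{1}$$
For a round that she wins when her bid exceeds a threshold, (1) amounts to charging that threshold per click.

**Example.** Three agents bid $1$ and have click rates $(1,\ \tfrac12+\theta,\ \tfrac12)$, with $|\theta|$ small. An algorithm soon settles on agent 1 and never needs the sign of $\theta$. A second-price auction, however, would charge her $\tfrac12+\max(\theta,0)$ per click.

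**Definition 3 (BSS).** A deterministic allocation rule is *pointwise monotone* if, on every table, an agent who wins a round still wins it after raising her bid. It is *independent of irrelevant alternatives* (IIA) if, on every table, changing one agent's bid never moves a round from a second agent to a third.

### 1.2 Our Results

Throughout, $c$ and $c'$ denote positive absolute constants, and $\tilde\Theta$ hides powers of $\log(T/\delta)$.

**With three or more agents, confidence has a polynomial price.** For $3\le k\le T$ and $0<\delta\le1/4$, Section 3 proves
$$r^*(k,T,\delta)=\tilde\Theta\Big(\sqrt{kT}+\min\{k/\delta^2,\ k^{1/3}T^{2/3}\}\Big). \tag{2}$$
Up to logarithms, truthfulness is free when $\delta\ge(k/T)^{1/4}$, and explore-then-commit is optimal when $\delta\le(k/T)^{1/3}$. The lower bound needs only truthfulness in expectation, while the matching mechanisms are ex-post truthful.

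**With two agents, it does not.** Section 4 proves $r^*(2,T,\delta)=O(\sqrt{T\log(T/\delta)})$.

**Pointwise monotonicity and IIA are compatible with low regret.** BSS (footnote 5) left this open. Theorem 5 gives a deterministic rule with both properties and expected regret $O(\sqrt{kT\log T})$.

**A Unified View.** The winner's expected payment must track the best value among the losers. The losers are observed only in rounds that incur regret, so the regret is the sample budget for estimating that value. One loser's value is linear in her click rate and can be estimated cheaply without bias. The maximum of two has a kink, and resolving it requires occasional long runs of exploration.

## 2 Related Work

Our starting point is the argument of Gore and Kalyanakrishnan (2026) on index policies that freeze an idle arm's index. They show that the two suboptimal arms of a three-armed instance reproduce a two-armed instance whose horizon is their own pull count. This excludes polylogarithmic regret. We carry that argument over to auctions, where (1) takes the place of locality in forcing the embedding. We also use their presampled, frozen index sequences as a design tool. They do not consider incentives.

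Bandit mechanisms were introduced by BSS and by Devanur and Kakade (2009), and both papers analyze explore-then-commit. BKS obtain ex-post truthfulness with expected regret $O(\sqrt{kT\log T})$ by paying rare, large rebates. Wilkens and Sivan (2012) show that this trade-off is optimal among reductions that must handle every monotone rule, which does not constrain a mechanism designed for bandits. Recent work extends ex-post monotone allocation to adversarial clicks (arXiv:2612.32604). Feng, Liaw and Zhou (2023) study truthfulness within each round.

The winner's price also depends on rarely observed losers in the $T^{2/3}$ lower bounds of Devanur and Kakade and of Kandasamy et al. (2023). Their criteria involve revenue or individual utilities, whereas ours is welfare alone. To our knowledge, no earlier result separates mechanisms that are truthful in expectation from unconstrained algorithms in welfare regret.

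Several tools are borrowed. Designated rounds and nested confidence intervals come from the rule NewCB of BKS. Collecting a polynomial payment in a rare exploration branch is due to BSS. Polynomial approximation of $|x|$ underlies the estimation bounds of Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Our use of Markov's inequality for the OR function follows Nisan and Szegedy (1994). Our prices are related to Bernoulli factories (Nacu and Peres, 2005), which Dughmi et al. (2017) brought to mechanism design, and to randomized truncation (Rhee and Glynn, 2015).

## 3 Three or More Agents

### 3.1 The Payment Embedding

Call an instance *dominated* if all bids equal $1$, $\mu_1=1$, and $w:=\max_{j\ge2}\mu_j\le3/4$. Here $w$ is the optimal value of the sub-instance formed by the losers. That sub-instance is observed for
$$N_2+\dots+N_k\le4\,\mathrm{Reg}$$
rounds.

**Lemma 1 (Payment Embedding).** Let $T\ge3$. Suppose a $B$-bounded mechanism is truthful in expectation and has expected regret at most $R\in[1,T]$ on every instance. Then on every dominated instance,
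$$\big|\mathbb E[P_1]/T-w\big|\le 8R\ln T/T .$$

*Proof.* Let $x(u)$ be agent 1's expected number of clicks when she bids $u$. Since $\mu_1=1$, this is also her expected number of rounds. If $u<w$, each round she receives costs $w-u$. If $u>w$, each round she misses costs at least $u-w$. Hence
$$|x(u)-T\mathbb 1\{u>w\}|\le\min\{T,\ R/|u-w|\},$$
and in particular $|x(1)-T|\le4R$. Compare (1) with the identity $Tw=T-\int_0^1T\mathbb 1\{u>w\}\,du$. This gives
$$|\mathbb E[P_1]-Tw|\le4R+2\int_0^1\min\{T,R/y\}\,dy=R\big(6+2\ln(T/R)\big)\le 8R\ln T.\qquad\blacksquare$$

If the losers' clock rarely runs long, then $\mathbb E[P_1]$ is close to a low-degree polynomial in their click rates. We contradict this with two classical facts about a real polynomial $\phi$ of degree at most $D$, where $D\ge1$.

- **Bernstein (1914).** There is an absolute constant $c_0>0$ such that $\max_{|y|\le h}\big||y|-\phi(y)\big|\ge c_0h/D$ for all $h>0$.
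- **Markov** (see DeVore and Lorentz, 1993, Chapter 4). On an interval of length $h$, $\max|\phi'|\le(2D^2/h)\max|\phi|$.

**Theorem 2 (Regret Has a Heavy Tail).** There is $c>0$ such that the following holds. Let $3\le k\le T$, take a mechanism as in Lemma 1, and put $D=\lceil\log_2(BT)\rceil$. For every $\eta$ with $8R\ln T/T\le\eta\le c/D$, some dominated instance satisfies
$$\mathbb P\Big(\mathrm{Reg}\ge\frac{c\,k}{\eta^2D^6}\Big)\ge\frac{\eta}{2B}.$$

*Proof.* Put $Y=P_1/T$. Then $|Y|\le B$, and $B2^{-D}\le1/T\le\eta/8$. Give each agent an i.i.d. tape whose $s$-th entry is revealed at her $s$-th display. This does not change the law of a run. Write $K=k-1$.

**Case 1: $K<400D^3$.** Let $h=7\eta D/c_0$, which is at most $1/4$ when $c$ is small, and let $n=\lfloor1/(16h^2)\rfloor$. For $|\theta|\le h$, consider the dominated instance with $\mu_2=\frac12+\theta$ and $\mu_3=\dots=\mu_k=\frac12$. Since $k\ge3$, it has $w=\frac12+\max(\theta,0)$.

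The variable $Y\mathbb 1\{N_2\le n\}$ depends on agent 2's tape only through its first $n$ entries. Encode these as signs $\xi_1,\dots,\xi_n$. A change of measure gives
$$\mathbb E_\theta[Y\mathbb 1\{N_2\le n\}]=\mathbb E_0\Big[Y\mathbb 1\{N_2\le n\}\prod_{s\le n}(1+2\theta\xi_s)\Big]=\sum_{j=0}^n a_j(2\theta)^j .$$
Under $\mathbb P_0$, the $j$-th elementary symmetric polynomial of the signs has second moment $\binom nj$. Cauchy–Schwarz therefore gives $|a_j|\le Bn^{j/2}$. As $2|\theta|\sqrt n\le1/2$, the terms of degree above $D$ total at most $B2^{-D}\le\eta$ in absolute value.

Suppose that $\mathbb P_\theta(N_2>n)\le\eta/B$ for all $|\theta|\le h$. By Lemma 1, the remaining terms then form a polynomial within $3\eta$ of $\frac12+\max(\theta,0)$ on $[-h,h]$. Since $|\theta|=2\max(\theta,0)-\theta$, some polynomial of degree at most $D$ is within $6\eta$ of $|\theta|$. Bernstein's bound is $c_0h/D=7\eta$, a contradiction.

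So for some $\theta$, with probability greater than $\eta/B$,
$$\mathrm{Reg}\ge\frac{N_2}{4}\ge\frac1{64h^2}\ge\frac{c\,k}{\eta^2D^6},$$
where the last step uses $k\le400D^3$.

**Case 2: $K\ge400D^3$.** Set
$$\Delta=20\eta\le\tfrac14,\qquad d=\Big\lfloor\frac K{100D^2}\Big\rfloor,\qquad\alpha=\frac d{12K},\qquad n=\Big\lfloor\frac{\alpha^2}{2\Delta^2}\Big\rfloor .$$
Then $d\ge 4D$ and $d\ge K/(200D^2)$. To a vector $x\in\{0,1\}^K$, indexed by the losers, associate the dominated instance with $\mu_j=\frac12+\Delta x_j$.

Give each loser two tapes, one for each value of $x_j$. We have $\mathrm{kl}(\frac12,\frac12+\Delta)\le4\Delta^2$. By Pinsker's inequality, the two tapes can be coupled so that their length-$n$ prefixes differ with probability at most $\alpha$. Do this independently for each loser.

With the tapes and seed fixed, the run is a decision tree on $x$. It first queries $x_j$ for the $Q_0$ losers whose prefixes differ. It queries any other $x_j$ only when agent $j$ is displayed for the $(n+1)$-th time. Its number of queries satisfies
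$$Q\le Q_0+4\,\mathrm{Reg}/(n+1). \tag{3}$$

Now draw the $x_j$ independently from $\mathrm{Bernoulli}(s)$. Cut the tree at depth $d$, pad shorter paths with dummy queries, and average over the tapes and seed. This gives
$$\mathbb E_s[Y\mathbb 1\{Q\le d\}]=\sum_{\omega\in\{0,1\}^d}y_\omega\, s^{|\omega|}(1-s)^{d-|\omega|},\qquad|y_\omega|\le B .$$
The coefficients of this polynomial are bounded in absolute value by those of $B(1+2s)^d$. So for $0\le s\le h:=1/(4d)$, the terms of degree above $D$ total at most $B2^{-D}\le\eta$ in absolute value.

Suppose that $\mathbb P_s(Q>d)\le\eta/B$ for all $s\in[0,h]$. Averaging Lemma 1 over $x$ yields a polynomial $\phi$ of degree at most $D$ with
$$\big|\phi(s)-\Delta\big(1-(1-s)^K\big)\big|\le3\eta\qquad\text{on }[0,h].$$
This interval contains $1/K$, and $\phi(1/K)-\phi(0)\ge20\eta(1-1/e)-6\eta>6\eta$. But $|\phi|\le23\eta$ on it, so Markov's inequality bounds the same difference by $184\,dD^2\eta/K<2\eta$. This is a contradiction. Hence $\mathbb P(Q>d)>\eta/B$ for some $s$, and therefore for some fixed $x$.

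Since $d/2\ge6\,\mathbb E[Q_0]$, the Chernoff bound gives $\mathbb P(Q_0\ge d/2)\le2^{-d/2}\le\eta/(2B)$. By (3), with probability at least $\eta/(2B)$,
$$\mathrm{Reg}\ge\frac{(n+1)d}{8}\ge\frac{\alpha^2d}{16\Delta^2}\ge\frac{c\,k}{\eta^2D^6}.\qquad\blacksquare$$

**Corollary 3.** Let $3\le k\le T$ and $0<\delta\le1/4$. Suppose a $B$-bounded mechanism is truthful in expectation and has $\mathbb P(\mathrm{Reg}>r)\le\delta$ on every instance. Then, with $D$ as above,
$$r\ge c'\sqrt{kT}\qquad\text{and}\qquad r\ge\frac{c'}{D^8}\min\Big\{\frac k{(B\delta)^2},\ k^{1/3}T^{2/3}\Big\}.$$

*Proof.* The first bound is standard. Take unit bids, $\Delta=\frac18\sqrt{(k-1)/T}$, $\mu_1=\frac12+\Delta$, and all other rates $\frac12$. Some $j\ne1$ has $\mathbb E[N_j]\le T/(k-1)$. Raising $\mu_j$ to $\frac12+2\Delta$ changes the law of the run by at most $1/4$ in relative entropy, and so by less than $1/2$ in total variation. Considering the event $N_1\le T/2$ shows that one of the two instances has $\mathrm{Reg}\ge\Delta T/2$ with probability above $1/4$.

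For the second bound, the expected regret is at most $R=1+r+\delta T$. Put $\eta=8R\ln T/T+4B\delta$, so that $\eta/(2B)>\delta$. If $\eta\le c/D$, Theorem 2 gives $r\ge ck/(\eta^2D^6)$. Otherwise the first bound gives $r=\Omega(k)$, which implies the same inequality with another constant. As $\eta=O(D(r/T+B\delta))$, we obtain
$$r\,(r/T+B\delta)^2=\Omega(k/D^8).$$
The claim follows by considering which term in the parentheses is larger. $\blacksquare$

**Remark (Easy instances are not easy).** Take $B=1$ and the smallest permitted $\eta$ in Theorem 2. A normalized truthful mechanism with worst-case expected regret at most $R\le c'T/\ln^2T$ then has expected regret $\Omega(kT/(R\ln^7T))$ on an instance with gap at least $1/4$. So for $k\ge3$, polylogarithmic regret over such instances forces nearly linear worst-case regret.

**Remark (Some payment bound is needed).** The BKS transformation follows any given monotone rule with probability at least $1-k\gamma$, using rebates of at most $T/\gamma$. It therefore escapes the second bound of Corollary 3 once $B$ is of order $k/\delta$.

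### 3.2 Achievable Regret

To match the lower bound, we use scores that depend on an agent's own bid and her own row of the table. They are defined whether or not that row is observed.

**Definition 4 (Frozen-Interval Auction).** Time is divided into epochs $m=1,2,\dots$, the last of which may be cut short. In epoch $m$ each agent *owns* $n_m$ rounds, assigned cyclically. Agent $i$ has nested intervals
$$[l_{i,0},u_{i,0}]\supseteq[l_{i,1},u_{i,1}]\supseteq\cdots$$
in $[0,\infty)$. Her level-$m$ interval is a function of her table entries in the rounds she owns in epochs $1,\dots,m$. There are also bid-independent *reserves* $z_0\ge z_1\ge\dots\ge0$.

In a round of epoch $m+1$, the owner $j$ has score $\max\{b_ju_{j,m},z_m\}$, and every other agent $i$ has score $b_il_{i,m}$. The highest score wins. Ties go to the owner, and then to the smallest label.

This describes a *full-information run*. Put $S_m=\max_ib_il_{i,m}$, which is non-decreasing in $m$. Agent $j$ loses all her own rounds in epoch $m+1$ if
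$$\max\{b_ju_{j,m},z_m\}<S_m, \tag{4}$$
and otherwise keeps them all.

In the *frozen run*, an agent who first loses her own rounds in epoch $s+1$ is *frozen at level $s$* and uses her level-$s$ interval from then on. This run reads only observed clicks. During epoch $m+1$, call an agent *stale* if she was frozen at a level $s<m$.

**Lemma 4 (Pathwise Agreement).** On every table, the two runs select the same agent in every round. In epoch $m+1$, no stale agent wins a round or attains $S_m$. In particular, the frozen run knows $S_m$.

*Proof.* Suppose the runs agree through epoch $m$, and let $j$ be frozen at level $s<m$. By nesting and (4), her scores in both runs are at most $\max\{b_ju_{j,s},z_s\}<S_s\le S_m$. So an agent attaining $S_m$ is not stale, and she scores at least $S_m$ in both runs. Stale agents thus win in neither run. All other agents have the same scores in both, so the winners coincide. $\blacksquare$

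We use the following observation repeatedly. If all level-$m$ intervals contain their click rates and have length at most $\ell$, then
$$b_iu_{i,m}\ge S_m\quad\Longrightarrow\quad w^*-b_i\mu_i\le2\ell. \tag{5}$$
Every winner in epoch $m+1$ satisfies the premise, unless $z_m\ge S_m$.

Also, the mean $X$ of $n$ independent $\mathrm{Bernoulli}(\mu)$ variables satisfies
$$\mathbb P\big(|\sqrt X-\sqrt\mu|>\epsilon\big)\le2e^{-n\epsilon^2}, \tag{6}$$
by the Chernoff bound and the inequality $\mathrm{kl}(x,y)\ge(\sqrt x-\sqrt y)^2$.

**Square-root intervals.** Let $a=\lceil4\ln(2T^2)\rceil$ and $n_m=4^ma$. Let $X_{i,m}$ be the mean of agent $i$'s entries in her own rounds of epoch $m$. Put $J_{i,0}=[0,1]$. Let $J_{i,m}$ be the subinterval of $J_{i,m-1}$ of length $2^{-m}$ whose midpoint is nearest to $\sqrt{X_{i,m}}$. Define $l_{i,m}$ and $u_{i,m}$ as the squares of its endpoints. On every table,
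$$u_{i,m}-l_{i,m}=2^{-m}\big(2\sqrt{l_{i,m}}+2^{-m}\big)\le2^{1-m}. \tag{7}$$

Let $\mathcal G$ be the event that $|\sqrt{X_{i,m}}-\sqrt{\mu_i}|\le2^{-m-1}$ for all agents and all complete epochs. By (6), $\mathbb P(\mathcal G)\ge1-1/T$. On $\mathcal G$, induction on $m$ gives $\mu_i\in[l_{i,m},u_{i,m}]$.

**Theorem 5.** With square-root intervals and zero reserves, the frozen-interval auction is deterministic, pointwise monotone and IIA. Its expected regret is $O(\sqrt{kT\log T})$. If every suboptimal agent has gap at least $\Delta\in(0,1]$, it is also $O(k\log T/\Delta)$.

*Proof.* By Lemma 4 we may study the full-information run. Fix a table and a round. Each score is non-decreasing in that agent's bid and independent of the other bids, and ties follow a fixed order. This gives both structural properties.

On $\mathcal G$, (5) and (7) bound the regret of epoch $m+1$ by $k4^{m+1}a\cdot2^{2-m}=16ka2^m$. For $m\ge1$, this epoch begins only if $k4^ma\le T$. If the first epoch is the only one, then $T\le4ka$. In either case the total is at most $32\sqrt{kaT}$.

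A suboptimal agent can win in epoch $m+1$ only if $2^m\le4/\Delta$, so the total is also at most $128ka/\Delta$. The complement of $\mathcal G$ adds at most $1$ in expectation. $\blacksquare$

The winner's threshold may depend on stale agents, so the frozen run cannot always compute it. A random reserve supplies the missing observations.

**Theorem 6.** Draw $V$ uniformly from $(0,1]$. Use square-root intervals and reserves $z_m=(6\cdot2^{-m}/V)^2$. There are per-click prices that make this auction normalized and ex-post truthful. On every instance and for every $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\mathrm{Reg}=O\big(\sqrt{kT\log T}+k\log T/\delta^2\big).$$

*Proof.* **1. Regret.** Work on $\mathcal G$. Epochs with $z_m<S_m$ contribute at most $32\sqrt{kaT}$, as before. We always have $\sqrt{S_m}\ge\sqrt{w^*}-2^{-m}$, so $z_m\ge S_m$ implies $4^mw^*\le49/V^2$. Such an epoch costs at most $k4^{m+1}aw^*$, and these costs sum to $O(ka/V^2)$.

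For $\delta\ge2/T$, the event $\mathcal G\cap\{V\ge\delta/2\}$ has probability at least $1-\delta$. For smaller $\delta$ the claim follows from $\mathrm{Reg}\le T$.

**2. The payment to be collected.** Fix a table, the bids and a round of epoch $m+1$. Define
$$q_s=\min\{1,\ 6\cdot2^{-s}/\sqrt{S_s}\},$$
with $q_s=1$ when $S_s=0$. The numbers $1=q_0\ge\dots\ge q_m$ do not depend on $V$, and the mechanism knows them by Lemma 4. If $q_s<1$, then $q_{s+1}\le q_s/2$. Moreover, $z_s\ge S_s$ exactly when $V\le q_s$.

If $V\le q_m$, the owner wins and would win at any bid. We charge zero.

If $V>q_m$, the reserve is below the top score, so the winner $i$ is the same for all such $V$. Let $e$ be the endpoint she uses, so that $b_ie\ge S_m>0$. Let $W$ be the highest score of the other agents when the reserve is ignored. Her threshold is $W\mathbb 1\{z_m<W\}/e$ if she owns the round, and $\max\{W,z_m\}/e$ otherwise. Its integral over $V\in(q_m,1]$ is $\Pi=\psi(W)/e$, where in the two cases
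$$\psi(y)=\max\{0,\ y-6\cdot2^{-m}\sqrt y\}\qquad\text{or}\qquad\psi(y)=\int_{q_m}^1\max\{y,(6\cdot2^{-m}/v)^2\}\,dv .$$
Both functions are non-negative, non-decreasing and $1$-Lipschitz. A winner's threshold is at most her bid, so $\Pi\le b_i(1-q_m)$.

**3. Observable lower bounds.** Put $\Pi_m=\Pi$. For $s<m$, put
$$W_s=\max_{j\ne i}b_jl_{j,s},\qquad \Pi_s=\psi(W_s)/e.$$
The sequence $\Pi_s$ is non-decreasing. If $V\le q_{s-1}$, every agent keeps her own rounds through epoch $s$, so $\Pi_1,\dots,\Pi_s$ are observable. We claim that
$$\Pi-\Pi_s\le b_i(q_s-q_m). \tag{8}$$
This is immediate if $s=m$ or $q_s=1$. Otherwise $2^{-s}<\sqrt{S_s}$, and nesting together with (7) gives
$$W-W_s\le\max_jb_j(u_{j,s}-l_{j,s})\le2^{-s}\big(2\sqrt{S_s}+2^{-s}\big)\le q_sS_s/2 .$$
Since $S_s\le b_ie$ and $q_m\le q_s/2$, the claim follows.

**4. Prices.** Put $\Sigma_0=0$ and
$$\Sigma_s=\min\{\Sigma_{s-1}+b_i(q_{s-1}-q_s),\ \Pi_s\},\qquad s=1,\dots,m .$$
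When $V\in(q_s,q_{s-1}]$, charge $(\Sigma_s-\Sigma_{s-1})/(q_{s-1}-q_s)$ per click. This price is observable and lies in $[0,b_i]$.

By (8) and induction on $s$, we have $0\le\Pi-\Sigma_s\le b_i(q_s-q_m)$. Hence $\Sigma_m=\Pi$. So on every table and at all bids, each agent's payment has the same expectation over $V$ as her threshold payment. Threshold payments are truthful for each $V$, which proves ex-post truthfulness. $\blacksquare$

For small $\delta$ we use the explore-then-commit mechanism of BSS and Devanur and Kakade. It displays each agent $n=\lceil(T/k)^{2/3}\rceil$ times for free. It then sells the remaining rounds by a second-price auction weighted by empirical click rates. This mechanism is normalized and ex-post truthful. By Hoeffding's inequality, its regret is at most $kn+T\sqrt{2\ln(2k/\delta)/n}$ with probability at least $1-\delta$. Together with Theorem 6 and Corollary 3, this proves (2).

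## 4 Two Agents

With one loser, the value embedded by Lemma 1 has no kink. A small fresh sample then estimates the winner's threshold almost without bias, and a rare audit removes the bias that remains.

**Theorem 7.** Let $k=2$ and $0<\delta\le1/4$. There is a normalized mechanism, truthful in expectation, whose regret on every instance is $O(\sqrt{T\log(T/\delta)})$ with probability at least $1-\delta$.

*Proof.* Put $L=\ln(8000T^8/\delta)$. If $L>T$, give every round to agent 1 for free. Otherwise let $a=\lceil\sqrt{TL}\rceil$ and $n=\lfloor(T-1)/2\rfloor\ge2$. The mechanism enters an *audit branch* with probability $\gamma=\delta/2$, and a *main branch* otherwise.

**1. Main allocation.** Run a frozen-interval auction on the first $2n$ rounds, with zero reserves and $n_m=2\cdot4^ma$. Later rounds go to agent 1 for free.

Split agent $i$'s own rounds in epoch $m$ into two halves, with table means $X_{i,m}$ and $X'_{i,m}$. Put $d_m=8\cdot2^{-m}\sqrt{L/a}$. For every complete epoch $m$,
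$$\max\{1/T,\ L/a\}\le d_m\le4 .$$
The level-$0$ interval is $[0,5]$. At level $m$, the *proposed* interval is
$$\big[\chi_{i,m}(X_{i,m}-d_m),\ X_{i,m}+d_m\big],\qquad\chi_{i,m}=\mathbb 1\{X_{i,1}\ge9d_m\}.$$
Adopt it if it lies inside the previous interval and its lower endpoint is either $0$ or at least $1/T$. Otherwise keep the previous interval. Upper endpoints, and all nonzero lower endpoints, then lie in $[1/T,5]$.

**2. Regret.** Let $\mathcal G'$ be the event that $\sqrt{X_{i,m}}$ and $\sqrt{X'_{i,m}}$ are within $d_m/8$ of $\sqrt{\mu_i}$, for both agents and all complete epochs. By (6), it fails with probability at most $2Te^{-L}$.

On $\mathcal G'$, both means of epoch $m$ are within $d_m/4$ of $\mu_i$. Also, the square roots of any two of agent $i$'s half-epoch means differ by at most $\sqrt{L/a}\le\sqrt{d_m}$. So if $\chi_{i,m}=1$, all these means are at least $4d_m$. If $\chi_{i,m}=0$, they are all at most $16d_m$.

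Since $d_m=d_{m-1}/2$ and $\chi_{i,m}$ is non-decreasing in $m$, every proposal is adopted on $\mathcal G'$. Each contains $\mu_i$ and has length at most $17d_m$. By (5), the regret is
$$O\Big(a+\sum_{m:\,4^ma\le T}4^ma\,d_m\Big)=O(\sqrt{TL}).$$
This bound applies with probability at least $1-\gamma-2Te^{-L}\ge1-\delta$.

**3. Main prices.** Consider round $t$ of epoch $m+1$, with winner $i$ and rival $j$. Let $e_i\ge1/T$ and $e_j$ be the endpoints they use in the full-information run. The winner's threshold is $\tau_t=b_je_j/e_i$. If $j$ is not stale, charge $\tau_t$ per click.

Otherwise $j$ was frozen at a level $s$ with $1\le s<m$. Her proposed endpoint for this round is $f(X_{j,m})$, where $f(y)$ is either $y+d_m$ or $\chi_{j,m}(y-d_m)$. The mechanism knows this affine function. Put
$$\tilde\tau_t=b_jf(X_{j,m})/e_i,\qquad\hat\tau_t=b_jf(X'_{j,s})/e_i .$$
Charge $\pi_t$, the projection of $\hat\tau_t$ onto $[0,b_i]$.

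On $\mathcal G'$ we have $\tau_t=\tilde\tau_t$. We also have $\pi_t=\hat\tau_t$ there, because
$$0\le f(X'_{j,s})\le\mu_j+\tfrac34d_s\le u_{j,s}\qquad\text{and}\qquad b_ju_{j,s}<b_ie_i .$$

**4. The remaining bias.** Group the first $2n$ rounds into consecutive pairs, and let $t'$ be the round owned by $i$ in the pair containing $t$. Define
$$Z_i=\sum_{t\le 2n:\ j\text{ is stale}}\rho(i,t')\big[(\tau_t-\tilde\tau_t)-(\pi_t-\hat\tau_t)\big].$$

We claim that $\mathbb E[Z_i]$ is agent $i$'s expected threshold payment minus her expected charge in the main branch. First, replacing $\rho(i,t)$ by $\rho(i,t')$ preserves expectations, since the other factors depend only on earlier epochs. Second, $X_{j,m}$ and $X'_{j,s}$ both have mean $\mu_j$. They are independent of agent $i$'s row and of $X_{j,1},\dots,X_{j,s}$, which together determine $e_i$, $f$ and whether $j$ is frozen at level $s$. So the terms in $\tilde\tau_t$ and $\hat\tau_t$ cancel in expectation, proving the claim.

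The variable $Z_i$ depends only on the entries in the agents' own rounds, and $|Z_i|\le20T^2b_j$. It vanishes on $\mathcal G'$. It vanishes if $i$ has no clicks in her own rounds. It also vanishes if $b_i<b_j/(5T)$, since $j$ is then never frozen.

Let $M_i$ be the sum of agent $i$'s entries in her $n$ own rounds, and put $\bar Z_i=\mathbb E[Z_i\mid M_1,M_2]$. This is a uniform average over arrangements of the clicks, so it can be computed without knowing the click rates.

To bound it at given totals, evaluate it under the rates $(M_1/n,M_2/n)$. Under these rates each total is a mode of its binomial law, so the pair has probability at least $(n+1)^{-2}\ge T^{-2}$. Hence
$$|\bar Z_i|\le20T^2b_j\cdot T^2\cdot2Te^{-L}=\frac{\gamma\,b_j}{100T^3}. \tag{9}$$

**5. The audit.** Give each of the first $2n$ rounds to its owner. Give round $2n+1$ to agent $i$ with probability $b_i/(b_i+b_j)$, and any last round to agent 1. This allocation is monotone, and (1) prescribes the expected payment $\mu_ip_i$, where
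$$p_i=\int_0^{b_i}\frac{u\,b_j}{(u+b_j)^2}\,du\le b_i .$$
Charge agent $i$ the total
$$P_i=\frac{p_iM_i}{n}+\frac{1-\gamma}{\gamma}\,\bar Z_i .$$
The second term restores the main branch's bias exactly. The mixture of the two branches is therefore monotone and satisfies (1), so it is truthful in expectation.

It remains to check normalization. If $\bar Z_i\ne0$, then $M_i\ge1$ and $b_i\ge b_j/(5T)$. In that case
$$p_i\ge\int_0^{b_j/(5T)}\frac{u}{4b_j}\,du=\frac{b_j}{200T^2},$$
and (9) gives $|\bar Z_i|/\gamma\le p_i/n$. So in all cases $0\le P_i\le2p_iM_i/n\le b_iC_i$. $\blacksquare$

## 5 Limitations and Future Work

The bounds in (2) match only up to logarithmic factors, which we have not optimized. The horizon is known, and the hard instances may depend on it. For $B>1$ we have a lower bound but no matching mechanism.

The two-agent mechanism is truthful in expectation over clicks, and we do not claim that its audit payment can be computed efficiently. We do not know whether Theorem 7 holds with ex-post truthfulness.

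## 6 Concluding Remarks

A bandit algorithm may stop studying an arm once it is clearly worse than the best. A truthful mechanism must still learn enough about the losers to price the winner. With two or more losers and bounded payments, it must sometimes explore them at length. Its regret is then heavy-tailed, and at high confidence the rate $k^{1/3}T^{2/3}$ returns even under truthfulness in expectation.
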